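# A SHARP INTEGRAL TEST FOR DE PIERRO'S CONJECTURE ON AFFINE SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many closed affine subspaces of a real Hilbert space, and iterate the composition of their projections, each underrelaxed by a parameter $\lambda$. De Pierro conjectured that the limits, when they exist, tend to the least squares solution nearest to the starting point as $\lambda\to0^+$. Bauschke and Edwards proved this for translates of regular subspaces, where the iterates converge linearly.

We replace regularity by a weak polynomial rate. Suppose that, for one starting point and almost every small $\lambda$, the iterates converge with error $O(n^{-\nu(\lambda)})$. Here $\nu$ is measurable with values in $[0,\frac12]$, and the constants may depend arbitrarily on $\lambda$. If $\int_0^1\nu(\lambda)\lambda^{-3/2}\,d\lambda=+\infty$, then least squares solutions exist and the limits converge in norm to the nearest one, at the rate $O(\lambda)$. For positive nondecreasing $\nu$, the test is exact: if the integral is finite, then there are three affine subspaces that exhibit this rate for all small $\lambda$ and have a unique least squares solution, but whose limits tend to infinity in norm.

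*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 30C85, 41A17, 65J20.

*Key words and phrases.* Affine subspace, harmonic measure, least squares solution, projection, rate of convergence, underrelaxation.

## 1. Introduction

Our setting is the following:

$$X\text{ is a real Hilbert space, and } C_1,\dots,C_N\ (N\ge2)\text{ are nonempty closed affine subspaces of }X. \tag{1.1}$$

The sets need not have a common point. We write $P_C$ for the projector onto $C$, $L_i:=C_i-C_i$ for the parallel spaces, and $L:=\bigcap_i L_i$. For $\lambda\in\,]0,1]$, put

$$Q_\lambda:=\big((1-\lambda)\operatorname{Id}+\lambda P_{C_N}\big)\cdots\big((1-\lambda)\operatorname{Id}+\lambda P_{C_1}\big),\qquad F_\lambda:=\operatorname{Fix}Q_\lambda. \tag{1.2}$$

The set of *least squares solutions* is

$$\mathcal L:=\operatorname*{argmin}_{z\in X}\ \textstyle\sum_{i=1}^N\|z-P_{C_i}z\|^2. \tag{1.3}$$

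For fixed $\lambda$, the behaviour of the iterates is known.

**Fact 1.1** ([3, Theorem 2.3, Corollary 3.3 and Theorem 3.4]). *Each of the sets $\mathcal L$ and $F_\lambda$ is either empty or a translate of $L$. If $F_\lambda\ne\varnothing$, then $Q_\lambda^nx\to x_\lambda:=P_{F_\lambda}x$ strongly, for every $x\in X$.*

The following problem was posed for general closed convex sets; see [8] and [3, Conjecture 1.6].

**Conjecture 1.2** (De Pierro). *If $F_\lambda\neq\varnothing$ for every $\lambda\in\,]0,1]$, then $x_\lambda\to P_{\mathcal L}x$ as $\lambda\to0^+$.*

The subspaces $L_1,\dots,L_N$ are called *regular* if $L_1^\perp+\dots+L_N^\perp$ is closed. The result that we shall extend is due to Bauschke and Edwards.

**Fact 1.3** ([3, Theorems 5.6 and 6.4]). *Suppose that $L_1,\dots,L_N$ are regular, and let $x\in X$. Then $\mathcal L$ and all $F_\lambda$ are nonempty, each sequence $(Q_\lambda^nx)_{n\in\mathbb N}$ converges linearly, and $x_\lambda\to P_{\mathcal L}x$ strongly.*

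**Remark 1.4.** We summarize the other relevant work.

(i) The Euclidean case of Fact 1.3 goes back to Censor, Eggermont, and Gordon [6].

(ii) Baillon, Combettes, and Cominetti [2] treat general nonexpansive operators, assuming that the sets $F_\lambda$ meet a fixed ball for all small $\lambda$. For affine subspaces, this assumption yields weak convergence. Their results on strong convergence need a further hypothesis, such as $\operatorname{dist}(z,F_\lambda)\to0$ for all $z\in\mathcal L$. In our main theorem, both properties are conclusions.

(iii) Cominetti, Roshchina, and Williamson [7] disproved the conjecture for three compact convex sets in $\mathbb R^3$.

(iv) Bauschke and Tung [4] recently proved boundedness of orbits of relaxed projections onto affine subspaces, assuming that every subfamily of the parallel spaces is regular.

(v) For irregular linear subspaces and $\lambda=1$, polynomial rates still hold on dense sets of starting points; see Badea and Seifert [1] and Reich and Zalas [14].

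The last item suggests measuring irregularity by the speed of the iteration.

**Definition 1.5** (exponent). Let $\lambda\in\,]0,1]$ and $\nu\ge0$. A point $x\in X$ *has exponent $\nu$ at $\lambda$* if

$$F_\lambda\ne\varnothing\quad\text{and}\quad\|Q_\lambda^nx-x_\lambda\|=O(n^{-\nu})\ \text{ as }n\to+\infty. \tag{1.4}$$

Exponent $0$ only says that $F_\lambda\neq\varnothing$. No uniformity in $\lambda$ is ever required in (1.4).

*Our goal is to determine which exponents force the conclusion of De Pierro's conjecture.* Let $\nu\colon]0,1]\to[0,\frac12]$ be measurable. The answer depends on

$$\int_0^1\frac{\nu(\lambda)}{\lambda^{3/2}}\,d\lambda. \tag{1.5}$$

- If (1.5) is infinite and some point has exponent $\nu(\lambda)$ at almost every small $\lambda$, then $\mathcal L\neq\varnothing$ and $\|x_\lambda-P_{\mathcal L}x\|=O(\lambda)$ for every $x\in X$ (Corollary 6.2). In fact, the hypothesis is needed only on a sufficiently wide interval *bounded away from zero* (Theorem 6.1).
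- If (1.5) is finite and $\nu$ is positive and nondecreasing, then the same hypothesis is compatible with $\|x_\lambda\|\to+\infty$, already for three affine subspaces with a unique least squares solution (Theorem 4.3).

Thus the rate $n^{-\sqrt\lambda}$ suffices, whereas $n^{-\lambda^\alpha}$ does not for any $\alpha>\frac12$. Regularity gives $\nu\equiv\frac12$. We also show that, with no rate at all, the conjecture holds in a scale of weaker norms whenever $\mathcal L\ne\varnothing$ (Corollary 6.3).

Section 2 describes the fixed points by an equation whose right side is holomorphic in $\lambda$. Section 3 translates exponents into spectral decay, and Section 4 contains the counterexample. In Section 5, harmonic measure carries spectral decay from an interval of parameters to $\lambda=0$. The main result is proved in Section 6.

## 2. Standing notation and auxiliary results

Set $c_i:=P_{C_i}0\in L_i^\perp$ and $A_i:=P_{L_i^\perp}$, so that $P_{C_i}z-z=c_i-A_iz$. Let $\mathbf H:=L_1^\perp\times\dots\times L_N^\perp$, with $\|\mathbf s\|^2=\sum_i\|s_i\|^2$, and let $\mathbf c:=(c_1,\dots,c_N)$. Define $A\colon X\to\mathbf H$ and $T\colon\mathbf H\to\mathbf H$ by

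$$Az:=(A_1z,\dots,A_Nz),\qquad (T\mathbf s)_i:=A_i(s_1+\dots+s_{i-1}). \tag{2.1}$$

Then $A^*\mathbf s=\sum_is_i$. The operator $T$ is nilpotent, and it is a sum of $N-1$ shifts of norm at most $1$, so $\|T\|\le N-1$. Put

$$S:=A^*A=A_1+\dots+A_N, \tag{2.2}$$

and let $E_\delta$ be the spectral projector of $S$ for $[0,\delta]$. We have

$$\ker S=L,\qquad\|E_\delta A^*\|=\|S^{1/2}E_\delta\|\le\sqrt\delta. \tag{2.3}$$

Regularity means that $A$ has closed range or, equivalently, that $S$ is bounded below on $L^\perp$.

We denote the linear part of $Q_\lambda$ by $R_\lambda$; hence $Q_\lambda^nx-x_\lambda=R_\lambda^n(x-x_\lambda)$. We also set $F_0:=\mathcal L$, and $x_0:=P_{\mathcal L}x$ if $\mathcal L\neq\varnothing$.

For $\lambda\in[0,1]$, the *residuals* $\mathbf r=(r_1,\dots,r_N)$ of $z\in X$ are defined by

$$z_0:=z,\qquad r_i:=P_{C_i}z_{i-1}-z_{i-1},\qquad z_i:=z_{i-1}+\lambda r_i. \tag{2.4}$$

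The next result is the classical description of a Kaczmarz sweep by a triangular system; see [5] and [6].

**Proposition 2.1.** *Let $z\in X$.*

(i) *For $\lambda\in[0,1]$, the residuals satisfy $(\operatorname{Id}+\lambda T)\mathbf r=\mathbf c-Az$. Moreover, $z\in F_\lambda$ if and only if $A^*\mathbf r=0$.*

(ii) *For $\lambda\in\,]0,1]$, the vector $\mathbf s(z):=(\operatorname{Id}+\lambda T)^{-1}Az$ satisfies*

$$z-R_\lambda z=\lambda A^*\mathbf s(z),\qquad\|Az\|\le N\|\mathbf s(z)\|,\qquad\lambda\|\mathbf s(z)\|^2\le\|z\|^2-\|R_\lambda z\|^2. \tag{2.5}$$

*Proof.* (i): We have $r_i=c_i-A_iz_{i-1}=c_i-A_iz-\lambda(T\mathbf r)_i$. If $\lambda>0$, then $Q_\lambda z=z+\lambda A^*\mathbf r$. If $\lambda=0$, then $A^*\mathbf r=0$ is the normal equation for minimizing $\|\mathbf c-Az\|^2$, which is the objective in (1.3).

(ii): Apply (i) with $\mathbf c=0$, so that $\mathbf r=-\mathbf s(z)$. This gives the identity. The first inequality follows from $\|\operatorname{Id}+\lambda T\|\le N$. For the second, sum the identities $\|z_{i-1}\|^2-\|z_i\|^2=\lambda(2-\lambda)\|r_i\|^2$. ☐

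**Proposition 2.2.** *Let $x\in X$. There is a power series $h$, with coefficients in $L^\perp$ and radius of convergence greater than $1/N$, such that*

$$(\forall\lambda\in[0,1/N])(\forall z\in X)\qquad z\in F_\lambda\iff S^{1/2}(z-x)=h(\lambda). \tag{2.6}$$

*Proof.* Let $W:=\ker A^*$. For $|\lambda|<1/(N-1)$, Neumann series define

$$\mathbf w(\lambda):=(\operatorname{Id}+\lambda P_WT)^{-1}P_W\mathbf c,\qquad\mathbf g(\lambda):=\mathbf c-(\operatorname{Id}+\lambda T)\mathbf w(\lambda). \tag{2.7}$$

Then $\mathbf w(\lambda)\in W$ and $P_W\mathbf g(\lambda)=0$.

By Proposition 2.1(i), $z\in F_\lambda$ if and only if $\mathbf c-Az=(\operatorname{Id}+\lambda T)\mathbf r$ for some $\mathbf r\in W$. Applying $P_W$ shows that necessarily $\mathbf r=\mathbf w(\lambda)$. Hence $z\in F_\lambda$ if and only if $Az=\mathbf g(\lambda)$.

In the polar decomposition $A=US^{1/2}$, the operator $U$ maps $L^\perp$ isometrically onto $\overline{\operatorname{ran}}\,A=W^\perp$. Take $h(\lambda):=U^*(\mathbf g(\lambda)-Ax)$. ☐

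**Remark 2.3.** The proof has two immediate consequences.

(i) We have $\mathcal L\ne\varnothing$ if and only if $P_{W^\perp}\mathbf c\in\operatorname{ran}A$. This holds for all $\mathbf c$ only in the regular case. Any extension of the full conclusion of Fact 1.3 must therefore restrict the translates.

(ii) If $N=2$, then $\mathbf w(\lambda)=(s_\lambda,-s_\lambda)$ with $s_\lambda\in L_1^\perp\cap L_2^\perp$, and $P_{W^\perp}T\mathbf w(\lambda)=A(s_\lambda/2)$. Thus $F_\lambda=\mathcal L-\lambda s_\lambda/2$ for $\lambda\le\frac12$, with $s_\lambda$ bounded. A counterexample consequently needs at least three affine subspaces (see also [2] for two sets).

## 3. Polynomial rates

In this section, $\lambda\in\,]0,1]$ is fixed and $R:=R_\lambda$. For $\lambda=1$, estimates of the following kind appear in [1] and [14]. We give a direct proof because the dependence on $\lambda$ will matter.

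**Proposition 3.1.** *For every $n\ge1$, we have $\|R^nS^{1/2}\|\le4N^{3/2}(n\lambda)^{-1/2}$.*

*Proof.* Put $D(z):=\|z\|^2-\|Rz\|^2$. By (2.5), for all $z,z'\in X$,

$$|\langle z-Rz,z'\rangle|=\lambda|\langle\mathbf s(z),Az'\rangle|\le N\sqrt{D(z)D(z')}. \tag{3.1}$$

Let $\|z\|\le1$, $z_k:=R^kz$, and $d_k:=z_k-z_{k+1}$. Since $d_{k+1}=Rd_k$, the norms $\|d_k\|$ are nonincreasing. Using (3.1), the Cauchy–Schwarz inequality, and telescoping, we get

$$n\|d_{2n}\|^2\le\sum_{k=n}^{2n-1}\|d_k\|^2\le N\sum_{k=n}^{2n-1}\sqrt{D(z_k)D(d_k)}\le N\|z_n\|\|d_n\|\le N\|d_n\|. \tag{3.2}$$

As $\|d_1\|\le2$, induction gives $\|d_n\|\le4N/n$ when $n$ is a power of $2$. Hence $\|d_n\|\le8N/n$ for all $n\geq1$. By (2.5) again,

$$\lambda\|S^{1/2}z_n\|^2=\lambda\|Az_n\|^2\le N^2D(z_n)\le2N^2\|d_n\|\le16N^3/n. \tag{3.3}$$

This bounds $\|S^{1/2}R^n\|$. Reversing the order of the subspaces replaces $R$ by $R^*$ and leaves $S$ unchanged, so the claim follows by taking adjoints. ☐

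We can now express exponents through $S$, which does not depend on $\lambda$. Equivalences of this type are familiar from regularization theory [13].

**Theorem 3.2** (rates and spectral decay). *Let $z\in X$ and $0<\mu<\frac12$.*

(i) *If $\|R^nz\|=O(n^{-\mu})$, then $\|E_\delta z\|=O(\delta^\mu)$ as $\delta\to0^+$.*

(ii) *If $\|E_\delta z\|\le K\delta^\mu$ for all $\delta>0$, then $\|R^nz\|\le K'(n\lambda)^{-\mu}$ for all $n\ge1$, where $K'$ depends only on $K$, $N$, and $\mu$.*

*Proof.* (i): Let $y\in X$ and $m\ge1$. By (2.5), $y-R^my=\lambda A^*\sum_{k<m}\mathbf s(R^ky)$ and $\lambda\sum_{k<m}\|\mathbf s(R^ky)\|^2\le\|y\|^2$. Thus (2.3) and the Cauchy–Schwarz inequality yield

$$\|E_\delta(y-R^my)\|\le\sqrt{\delta m}\,\|y\|. \tag{3.4}$$

Suppose that $\|R^nz\|\le Kn^{-\mu}$ for $n\geq1$, and write

$$z=(z-Rz)+\sum_{j=0}^{J-1}(\operatorname{Id}-R^{2^j})R^{2^j}z+R^{2^J}z.$$

Then (3.4) gives

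$$\|E_\delta z\|\le\sqrt\delta\,\|z\|+K\sqrt\delta\sum_{j=0}^{J-1}2^{j(1/2-\mu)}+K2^{-J\mu}. \tag{3.5}$$

For $\delta\le1$, choose $J$ with $2^J\le1/\delta<2^{J+1}$. Each of the three terms is then $O(\delta^\mu)$.

(ii): Write $z=E_\delta z+S^{1/2}v$, where $v:=S^{-1/2}(\operatorname{Id}-E_\delta)z$. Splitting the spectrum dyadically, we obtain

$$\|v\|^2\le\sum_{j\ge0}(2^j\delta)^{-1}K^2(2^{j+1}\delta)^{2\mu}=\frac{4^\mu K^2}{1-2^{2\mu-1}}\,\delta^{2\mu-1}. \tag{3.6}$$

By Proposition 3.1, $\|R^nz\|\le K\delta^\mu+4N^{3/2}(n\lambda)^{-1/2}\|v\|$. Take $\delta=1/(n\lambda)$. ☐

## 4. An irregular example

As in [3, Example 4.1], our example is an orthogonal sum of finite-dimensional blocks. Here each block is designed so that one coordinate of its fixed point follows a prescribed polynomial in $\lambda$, up to a harmless factor.

For a real polynomial $q$, let $\|q\|:=\max_{[0,1]}|q|$. If $\deg q\le m$, then the inequalities of Markov and Bernstein [9, Chapter 4] give, respectively,

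$$\|q'\|\le2m^2\|q\|\qquad\text{and}\qquad|q(\zeta)|\le11^m\|q\|\quad(\zeta\in\mathbb C,\ |\zeta|\le2). \tag{4.1}$$

**Proposition 4.1** (prescribing a fixed point curve). *There are an absolute constant $\Gamma\ge16$ and functions $G_m$ $(m\geq1)$, with $(1-\lambda)^m\le G_m(\lambda)\le1$ on $[0,1]$, that have the following property. For every real polynomial $q$ of degree at most $m$, there exist affine subspaces $C_1,C_2,C_3$ of $\mathbb R^{2m}\times\mathbb R$ such that:*

(i) *$S\ge\Gamma^{-m}\operatorname{Id}$, and $\|c_i\|\le2^{-m}\|q\|$ for $i=1,2,3$;*

(ii) *for every $\lambda\in[0,1]$, we have $F_\lambda=\{(y_\lambda,G_m(\lambda)q(\lambda))\}$ with $\|y_\lambda\|\le2^{-m}\|q\|$.*

*Proof.* Write $t:=1-\lambda$.

*Step 1: a point and two lines.* Let $\tau\in[\frac54,\frac74]$ and $u,v\in\mathbb R$. The numbers $\sigma:=\sqrt{\tau-1}$ and $\gamma:=\sqrt{2-\tau}$ lie in $[\frac12,1]$ and satisfy $\sigma^2+\gamma^2=1$. Put $\alpha:=(v-u)/(\sigma\gamma)$ and $\beta:=v/\sigma$. In $\mathbb R^2$, consider the sets

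$$\{0\},\qquad\{\xi_2=\alpha\},\qquad\{\sigma\xi_1+\gamma\xi_2=\beta\}, \tag{4.2}$$

and the point

$$y=(y_1,y_2):=\Big(\sigma\rho,\ \frac{\alpha+\gamma\rho}{1+t}\Big),\qquad\text{where}\quad\rho:=\frac{u+vt}{\sigma(1+\tau t+t^2)}. \tag{4.3}$$

From $(1+\tau t+t^2)\rho=(1+t)\beta-\gamma\alpha$, we get $\sigma y_1+\gamma y_2=\beta-t\rho$. The first two steps of (2.4) send $y$ to $ty$ and then to

$$(ty_1,\ t^2y_2+\lambda\alpha)=y-\lambda\rho(\sigma,\gamma).$$

The residuals are therefore $-y$, $(0,\alpha-ty_2)$, and $\rho(\sigma,\gamma)$. Their sum is zero, so $y$ belongs to the set $F_\lambda$ of (4.2). Note also that $|\alpha|$, $|\beta|$, and $\|y\|$ are at most $7(|u|+|v|)$.

*Step 2: partial fractions.* For $1\le j\le m$, let $\tau_j:=\frac54+\frac j{2m}$ and $\pi_j(t):=1+\tau_jt+t^2$. Define

$$G_m(\lambda):=\prod_{j=1}^m\frac{t\,\pi_j(1)}{\pi_j(t)}. \tag{4.4}$$

The bounds on $G_m$ follow from $t\pi_j(1)\le\pi_j(t)\le\pi_j(1)$. The $\pi_j$ are pairwise coprime, and $t^{m-1}q(1-t)$ has degree less than $2m$. Hence there are real numbers $u_j,v_j$ such that

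$$\frac{t^{m-1}q(1-t)\prod_j\pi_j(1)}{\prod_j\pi_j(t)}=\sum_{j=1}^m\frac{u_j+v_jt}{\pi_j(t)}. \tag{4.5}$$

Let $\omega$ be a root of $\pi_j$. Then $|\omega|=1$, $|\operatorname{Im}\omega|>\frac13$, and $\pi_l(\omega)=(\tau_l-\tau_j)\omega$. Furthermore,

$$\prod_{l\ne j}|\tau_l-\tau_j|=\frac{(j-1)!\,(m-j)!}{(2m)^{m-1}}\ge\frac{(m-1)!}{(4m)^{m-1}}\ge(4e)^{-m}.$$

Clear the denominators in (4.5) and evaluate at $\omega$. Using (4.1) and $\pi_l(1)\le4$, we find $|u_j+v_j\omega|\le(176e)^m\|q\|$. Since $|u_j|+|v_j|\le7|u_j+v_j\omega|$, there is an absolute constant $\Gamma_0\ge1$ with

$$7\textstyle\sum_{j=1}^m(|u_j|+|v_j|)\le\Gamma_0^m\|q\|. \tag{4.6}$$

*Step 3: an additional coordinate.* Let $\varepsilon:=(2\Gamma_0)^{-m}$. Apply Step 1 to each triple $(\tau_j,\varepsilon u_j,\varepsilon v_j)$ and take Cartesian products. This gives sets $B_1=\{0\},B_2,B_3\subset\mathbb R^{2m}$ and points $y_\lambda$ whose residuals sum to zero. By (4.6), $\|y_\lambda\|$ and all $\|P_{B_i}0\|$ are at most $2^{-m}\|q\|$.

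The vector $w:=(1,0,\dots,1,0)$ is parallel to $B_2$. By (4.3)–(4.5),

$$\langle w,ty_\lambda\rangle=\varepsilon\,G_m(\lambda)q(\lambda). \tag{4.7}$$

Now define

$$C_1:=B_1\times\mathbb R,\qquad C_2:=\{(y,\xi)\in B_2\times\mathbb R:\langle w,y\rangle=\varepsilon\xi\},\qquad C_3:=B_3\times\mathbb R. \tag{4.8}$$

If $\langle w,y\rangle=\varepsilon\xi$, then $(P_{B_2}y,\xi)$ lies in $C_2$ and thus equals $P_{C_2}(y,\xi)$. Applied to the origin, this gives the bound on $\|c_2\|$; those on $\|c_1\|$ and $\|c_3\|$ are clear.

By (4.7), the same observation applies to $(ty_\lambda,G_m(\lambda)q(\lambda))$, which is the image of $(y_\lambda,G_m(\lambda)q(\lambda))$ under the first step of (2.4). The residuals of the latter point are therefore those of $y_\lambda$, with a zero appended. Hence it belongs to $F_\lambda$.

Finally, for $z=(y,\xi)$,

$$\langle Sz,z\rangle=\sum_i\operatorname{dist}(z,L_i)^2\ge\|y\|^2+\frac{(\langle w,y\rangle-\varepsilon\xi)^2}{m+\varepsilon^2}. \tag{4.9}$$

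Since $\varepsilon|\xi|\le\sqrt m\|y\|+|\langle w,y\rangle-\varepsilon\xi|$, the Cauchy–Schwarz inequality gives $\varepsilon^2\xi^2\le(2m+1)\langle Sz,z\rangle$. Thus

$$\varepsilon^2\|z\|^2\le(2m+2)\langle Sz,z\rangle\le4^m\langle Sz,z\rangle.$$

So (i) holds with $\Gamma:=16\Gamma_0^2$. In particular, $L=\{0\}$ and $F_\lambda$ is a singleton. ☐

The polynomials that we need are fast decreasing polynomials in the sense of Ivanov and Totik [12]. We include a short construction, based on a classical product device (compare Ingham [11]).

**Proposition 4.2.** *Let $\nu\colon]0,1]\to\,]0,\frac12]$ be nondecreasing, and suppose that (1.5) is finite. Then there exist $\lambda_0\in\,]0,1]$ and real polynomials $p_m$ $(m\ge1)$ such that $\deg p_m<m$, $p_m(0)=1$, and, with $\tilde\nu(\lambda):=\nu(\min\{\lambda,\lambda_0\})$,*

$$(\forall\lambda\in\,]0,1])\qquad\Gamma^{2\tilde\nu(\lambda)}\le2,\qquad0\le p_m(\lambda)\le\min\{1,\,4\Gamma^{-2m\tilde\nu(\lambda)}\}. \tag{4.10}$$

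*Proof.* Define $\psi_j$ by

$$\psi_j(\sin^2\vartheta):=\Big(\frac{\sin(2^{j+2}\vartheta)}{2^{j+2}\sin\vartheta}\Big)^2.$$

This is a polynomial of degree $2^{j+2}-1$. It satisfies $\psi_j(0)=1$, $0\le\psi_j\le1$ on $[0,1]$, and $\psi_j\le\frac14$ on $[4^{-j-1},1]$.

Put $w_j:=2\nu(4^{-j})\log_4\Gamma$. For $j\ge1$, the integral of $\nu(\lambda)\lambda^{-3/2}$ over $[4^{-j},4^{1-j}]$ is at least $2^j\nu(4^{-j})$. We may thus choose $J\geq1$ with $\sum_{j\ge J}2^{j+2}w_j<1$. Let

$$\lambda_0:=4^{-J},\qquad p_m:=\prod_{j\ge J}\psi_j^{\lfloor mw_j\rfloor}. \tag{4.11}$$

The product has finitely many nontrivial factors, and its degree is less than $m$. Moreover, $\Gamma^{2\tilde\nu(\lambda)}\le4^{w_J}\le2$.

Given $\lambda$, pick $j\ge J$ with $4^{-j-1}<\min\{\lambda,\lambda_0\}\le4^{-j}$. Then $p_m(\lambda)\le4^{1-mw_j}\le4\Gamma^{-2m\tilde\nu(\lambda)}$. ☐

**Theorem 4.3** (failure when the integral is finite). *Let $\nu\colon]0,1]\to\,]0,\frac12]$ be nondecreasing, and suppose that (1.5) is finite. Then there exist $\lambda_0\in\,]0,1]$ and three closed affine subspaces of $\ell_2$ such that:*

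(i) *$\mathcal L$ and all $F_\lambda$ are singletons, say $F_\lambda=\{f_\lambda\}$;*

(ii) *the origin has exponent $\nu(\min\{\lambda,\lambda_0\})$ at every $\lambda\in\,]0,1]$;*

(iii) *$\|f_\lambda\|\ge\frac3{512}\lambda^{-1/2}$ for every $\lambda\in\,]0,\frac14]$.*

*Proof.* Take $\lambda_0$, $\tilde\nu$, and $p_m$ from Proposition 4.2. Apply Proposition 4.1 to

$$q_m(\lambda):=m^3\lambda\,p_m(\lambda),$$

and note that $\|q_m\|\le m^3$. Let $X$ be the orthogonal sum of the spaces $\mathbb R^{2m+1}$, $m\geq1$. Let $C_i$ consist of those vectors whose $m$th component lies in the $i$th set of block $m$, for all $m$. By Proposition 4.1(i), these closed affine subspaces are nonempty and $L=\{0\}$. The projectors and $S$ act blockwise.

(i): Denote the fixed point of block $m$ by $f_\lambda^{(m)}$. Since $q_m(0)=0$, we have $\|f_0^{(m)}\|\le m^32^{-m}$. For $\lambda>0$, (4.10) gives

$$\|f_\lambda^{(m)}\|\le m^32^{-m}+4m^3\Gamma^{-2m\tilde\nu(\lambda)}\le5m^3\Gamma^{-2m\tilde\nu(\lambda)}\le K_\lambda\Gamma^{-m\tilde\nu(\lambda)} \tag{4.12}$$

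for some constant $K_\lambda$. Hence $f_\lambda:=(f_\lambda^{(m)})_{m\ge1}$ lies in $X$ for every $\lambda\in[0,1]$, and it is the only point of $F_\lambda$.

(ii): The projector $E_\delta$ vanishes on block $m$ unless $\Gamma^{-m}\le\delta$. Summing (4.12) over the remaining blocks yields

$$\|E_\delta f_\lambda\|\le\frac{K_\lambda}{1-\Gamma^{-\tilde\nu(\lambda)}}\,\delta^{\tilde\nu(\lambda)}.$$

By (4.10), $0<\tilde\nu(\lambda)\le\frac18$, so Theorem 3.2(ii) applies to $z=-f_\lambda$.

(iii): Let $m:=\lfloor1/(2\sqrt\lambda)\rfloor$. Then $m\ge1/(4\sqrt\lambda)$ and $\lambda\le1/(4m^2)$. Markov's inequality gives $p_m(\lambda)\ge\frac12$, while $G_m(\lambda)\ge1-m\lambda\ge\frac34$. Therefore

$$\|f_\lambda\|\ge G_m(\lambda)q_m(\lambda)\ge\tfrac38m^3\lambda\ge\tfrac3{512}\lambda^{-1/2}.\qquad ☐$$

## 5. Propagation of spectral decay

We extend all operators to the complexification of $X$, so that the series $h$ of Proposition 2.2 is holomorphic on a neighbourhood of the disc $|\zeta|\le1/N$. The argument below follows the pattern of the two-constants theorem and of Hartogs' lemma. It rests on the following inequality.

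**Fact 5.1** ([10, Chapter II, Section 4]). *Let $f$ be bounded and holomorphic on the upper half-plane, with boundary values $f(s)$. Then, for $\operatorname{Im}\zeta>0$,*

$$\log|f(\zeta)|\le\int_{\mathbb R}\mathcal P_\zeta(s)\log|f(s)|\,ds,\qquad\text{where}\quad\mathcal P_\zeta(s):=\frac{\operatorname{Im}\zeta}{\pi|s-\zeta|^2}. \tag{5.1}$$

**Proposition 5.2.** *Let $0<a<b\le1/N$, and let $\nu\colon[a,b]\to[0,\frac12]$ be measurable. Suppose that $x$ has exponent $\nu(\lambda)$ at almost every $\lambda\in[a,b]$, and let $h$ be the series associated with $x$ in Proposition 2.2. Set*

$$I:=\sqrt b\int_a^b\frac{\nu(\lambda)}{\lambda^{3/2}}\,d\lambda,\qquad\beta:=\frac{4ab}{(a+b)^2},\qquad\Theta:=\frac12+\frac{\sqrt\beta}{2\pi}(I-1-\pi). \tag{5.2}$$

*If $0<\theta<\Theta$, then there exist $r\in\,]0,b[$ and $K>0$ such that*

$$\|E_\delta h(\zeta)\|\le K\delta^\theta\qquad\text{whenever }|\zeta|\le r\text{ and }\delta>0. \tag{5.3}$$

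*Proof.* *Step 1: decay on the interval.* For almost every $\lambda\in[a,b]$, (2.6) gives $h(\lambda)=S^{1/2}(x_\lambda-x)$. Hence $\|E_\delta h(\lambda)\|\le\sqrt\delta\,\|E_\delta(x_\lambda-x)\|$. Applying Theorem 3.2(i) with every $\mu\in\,]0,\nu(\lambda)[$, we obtain

$$\liminf_{k\to+\infty}\ -\tfrac1k\log_2\|E_{2^{-k}}h(\lambda)\|\ge\tfrac12+\nu(\lambda). \tag{5.4}$$

If $\nu(\lambda)=0$, then (5.4) follows from the factor $\sqrt\delta$ alone.

*Step 2: a conformal map.* The Koebe-type function $\kappa(z):=4z/(1+z)^2$ maps the open unit disc conformally onto $\mathbb C\setminus[1,+\infty[$. It maps $[0,1[$ increasingly onto itself, and $\kappa(a/b)=\beta$. Therefore

$$\phi(\zeta):=b\,\kappa^{-1}\big(\beta(1+\zeta^2)\big) \tag{5.5}$$

is a nonconstant holomorphic map from the upper half-plane into the disc $|z|<b$, with $\phi(\mathrm i)=0$. Let $\ell:=\sqrt{1/\beta-1}$. Then $\phi$ extends holomorphically across $]-\ell,\ell[$, is even there, and maps $]0,\ell[$ diffeomorphically onto $]a,b[$.

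We claim that

$$\Theta':=\int_{-\ell}^\ell\mathcal P_{\mathrm i}(s)\big(\tfrac12+\nu(\phi(s))\big)\,ds\ge\Theta. \tag{5.6}$$

First,

$$\int_{-\ell}^\ell\mathcal P_{\mathrm i}(s)\,ds=1-\tfrac2\pi\arcsin\sqrt\beta\ge1-\sqrt\beta.$$

Next, substitute $\xi=\beta(1+s^2)=\kappa(t)$, so that $\phi(s)=bt$. Then

$$2\mathcal P_{\mathrm i}(s)\,ds=\frac{\sqrt\beta\,d\xi}{\pi\xi\sqrt{\xi-\beta}}\ge\frac{\sqrt\beta}\pi\frac{d\xi}{\xi^{3/2}}=\frac{\sqrt\beta}{2\pi}\,\frac{1-t}{t^{3/2}}\,dt.$$

Since $\nu\le\frac12$, we have $\int_{a/b}^1\nu(bt)t^{-1/2}\,dt\le1$. Consequently,

$$\int_{-\ell}^\ell\mathcal P_{\mathrm i}(s)\,\nu(\phi(s))\,ds\ge\frac{\sqrt\beta}{2\pi}\int_{a/b}^1\nu(bt)\frac{1-t}{t^{3/2}}\,dt\ge\frac{\sqrt\beta}{2\pi}(I-1).$$

These two estimates prove (5.6).

*Step 3: decay near zero.* Fix $M>\max_{|z|\le b}\|h(z)\|$, and put

$$v_k(\zeta):=-\tfrac1k\log_2\big(\|E_{2^{-k}}h(\phi(\zeta))\|/M\big)\in[0,+\infty].$$

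For a unit vector $y$, apply Fact 5.1 to $f=\langle E_{2^{-k}}h(\phi(\cdot)),y\rangle/M$. As $|f|\le1$, we may discard the integral outside $]-\ell,\ell[$. Taking the supremum over $y$ gives

$$v_k(\zeta)\ge\int_{-\ell}^\ell\mathcal P_\zeta(s)v_k(s)\,ds\qquad(\operatorname{Im}\zeta>0). \tag{5.7}$$

Choose $\varrho\in\,]0,1[$ with $\varrho^2\Theta'\ge\theta$. By (5.4) and Fatou's lemma, $\int_{-\ell}^\ell\mathcal P_{\mathrm i}v_k\ge\varrho\Theta'$ for all large $k$. There is also a neighbourhood $V$ of $\mathrm i$ such that $\mathcal P_\zeta\ge\varrho\mathcal P_{\mathrm i}$ on $[-\ell,\ell]$ for all $\zeta\in V$. By (5.7), $v_k\ge\theta$ throughout $V$ for all large $k$.

Since $\phi$ is open, $\phi(V)$ contains a disc $|z|\le r$. On this disc, $\|E_{2^{-k}}h(z)\|\le M2^{-k\theta}$ for all large $k$. Finally, $\|E_\delta h(z)\|$ is nondecreasing in $\delta$ and bounded by $M$, so (5.3) follows. ☐

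**Proposition 5.3.** *Suppose that (5.3) holds, and let $0<\gamma<\theta$. Then there exist $K'>0$ and a holomorphic map $u$ on the disc $|\zeta|<r$, with values in $L^\perp$ for real $\zeta$, such that*

$$S^\gamma u(\zeta)=h(\zeta)\qquad\text{and}\qquad\|E_\delta u(\zeta)\|\le K'\delta^{\theta-\gamma}\qquad(|\zeta|<r,\ \delta>0). \tag{5.8}$$

*Proof.* Let $\Delta_0:=\operatorname{Id}-E_1$ and $\Delta_k:=E_{2^{1-k}}-E_{2^{-k}}$ for $k\ge1$. Then $\sum_k\Delta_k=P_{L^\perp}$ pointwise, and $\|S^{-\gamma}\Delta_k\|\le2^{k\gamma}$. By (5.3), the terms of

$$u(\zeta):=\textstyle\sum_{k\ge0}S^{-\gamma}\Delta_kh(\zeta)$$

are $O(2^{-k(\theta-\gamma)})$, uniformly for $|\zeta|\le r$. Hence $u$ is holomorphic and $S^\gamma u=h$. The projector $E_\delta$ annihilates the terms with $2^{-k}\ge\delta$, and summing the other terms gives the estimate. ☐

## 6. Main result

All the ingredients are now available.

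**Theorem 6.1** (De Pierro's conjecture under a polynomial rate). *Let $0<a<b\le1/N$, and let $\nu\colon[a,b]\to[0,\frac12]$ be measurable with*

$$\sqrt b\int_a^b\frac{\nu(\lambda)}{\lambda^{3/2}}\,d\lambda\ge5. \tag{6.1}$$

*Suppose that some $x\in X$ has exponent $\nu(\lambda)$ at almost every $\lambda\in[a,b]$. Then there exist positive constants $\eta$, $\mu$, and $K$ such that:*

(i) *$\mathcal L\ne\varnothing$, and $F_\lambda\ne\varnothing$ for every $\lambda\in\,]0,\eta]$.*

(ii) *For every $y\in X$, the curve $\lambda\mapsto y_\lambda=P_{F_\lambda}y$ is real analytic on $[0,\eta]$, and*

$$(\forall\lambda\in\,]0,\eta])\qquad\Big\|\lim_{n\to+\infty}Q_\lambda^ny-P_{\mathcal L}y\Big\|\le K\lambda. \tag{6.2}$$

(iii) *For all $\lambda\in\,]0,\eta]$ and $n\ge1$, we have $\|Q_\lambda^nx-x_\lambda\|\le K(n\lambda)^{-\mu}$, and hence*

$$\|Q_\lambda^nx-P_{\mathcal L}x\|\le K\big(\lambda+(n\lambda)^{-\mu}\big). \tag{6.3}$$

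*Proof.* Since $5>1+\pi$, the number $\Theta$ in (5.2) exceeds $\frac12$. Choose $\theta$ with $\frac12<\theta<\min\{\Theta,1\}$, and set $\mu:=\theta-\frac12$. Propositions 5.2 and 5.3, with $\gamma=\frac12$, provide $r$ and $u$. Let $\eta:=r/2$.

(i): For $\lambda\in[0,\eta]$, we have $S^{1/2}u(\lambda)=h(\lambda)$. Thus $x+u(\lambda)\in F_\lambda$ by (2.6). The case $\lambda=0$ shows that $\mathcal L\neq\varnothing$.

(ii): Since $F_\lambda$ is a translate of $L$ and $u(\lambda)\in L^\perp$,

$$y_\lambda=x+u(\lambda)+P_L(y-x)\qquad(0\le\lambda\le\eta). \tag{6.4}$$

This curve is analytic, and $y_\lambda-P_{\mathcal L}y=u(\lambda)-u(0)$. So (6.2) follows from Fact 1.1 and the boundedness of $u'$ on $[0,\eta]$.

(iii): By (6.4), $Q_\lambda^nx-x_\lambda=-R_\lambda^nu(\lambda)$. The estimate in (5.8) is uniform in $\lambda$, so Theorem 3.2(ii) gives the first bound, after enlarging $K$. Combining it with (6.2) yields (6.3). ☐

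**Corollary 6.2** (integral test). *Let $\nu\colon]0,1]\to[0,\frac12]$ be measurable.*

(i) *If (1.5) is infinite and some $x\in X$ has exponent $\nu(\lambda)$ at almost every sufficiently small $\lambda$, then all conclusions of Theorem 6.1 hold.*

(ii) *Suppose that $\nu$ is positive and nondecreasing, and fix $N\ge3$. Then (1.5) is infinite if and only if the following statement is true: whenever $N$ closed affine subspaces of a real Hilbert space have $F_\lambda\ne\varnothing$ for all $\lambda\in\,]0,1]$, and $x$ has exponent $\nu(\lambda)$ at all sufficiently small $\lambda$, we have $\mathcal L\neq\varnothing$ and $x_\lambda\to P_{\mathcal L}x$. Convergence may be understood in either the strong or the weak sense.*

*Proof.* (i): Fix a sufficiently small $b\le1/N$. Then (6.1) holds once $a$ is small enough.

(ii): One implication is (i). For the other, use Theorem 4.3 and set $C_i:=X$ for $i>3$. Since $\|x_\lambda\|\to+\infty$, the curve does not converge even weakly. ☐

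When no rate is assumed, the same method gives convergence after an arbitrarily small amount of smoothing.

**Corollary 6.3.** *Suppose that $\mathcal L\ne\varnothing$ and that $F_\lambda\ne\varnothing$ for all sufficiently small $\lambda$. Then, for every $x\in X$ and every $\epsilon>0$,*

$$\|S^\epsilon(x_\lambda-P_{\mathcal L}x)\|=O(\lambda)\qquad\text{as }\lambda\to0^+. \tag{6.5}$$

*Proof.* We may assume that $\epsilon<\frac12$; put $\gamma:=\frac12-\epsilon$. Use Proposition 5.2 with $\nu\equiv0$ and a fixed small $b$. As $a\to0^+$, we have $\Theta\to\frac12$, so we can arrange that $\gamma<\theta<\Theta$.

For small $\lambda\ge0$, Proposition 5.3 and (2.6) give $S^\gamma u(\lambda)=S^\gamma S^\epsilon(x_\lambda-x)$. Since $S^\gamma$ is injective on $L^\perp$, it follows that $S^\epsilon(x_\lambda-x)=u(\lambda)$. The left side of (6.5) thus equals $\|u(\lambda)-u(0)\|=O(\lambda)$. ☐

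**Remark 6.4.** We record what these results do and do not give.

(i) In the regular case, linear convergence allows $\nu\equiv\frac12$. Theorem 6.1 then recovers the limit in [3, Theorem 6.4] and adds the estimates (6.2) and (6.3).

(ii) For a constant exponent $\nu\in\,]0,\frac12]$, condition (6.1) holds with $a=\nu^2b/9$, because its left side equals $6-2\nu$. A polynomial rate on the single interval $[\nu^2b/9,\,b]$, for some $b\le1/N$, therefore implies that least squares solutions exist and that the curve approaches the nearest one.

(iii) Theorem 4.3 with $\nu(\lambda)=\lambda/2$ is a counterexample in which the iterates of the origin converge at a polynomial rate for every $\lambda$. Hence no rate slower than all powers of $n$ can replace our hypothesis. The same example shows that (6.5) fails for $\epsilon=0$.

(iv) We do not claim that the constant $5$ is optimal. The necessity of the integral test has been proved only for positive nondecreasing $\nu$.

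Our last example shows that Theorem 6.1 applies to inconsistent families outside the scope of Fact 1.3.

**Example 6.5.** Form the orthogonal sum in the proof of Theorem 4.3, but with the constant polynomials $q_m:=2^{-m}$. Then $\|f_\lambda^{(m)}\|\le2^{1-m}$. The argument for Theorem 4.3(ii) shows that the origin has the constant exponent $\log2/\log\Gamma$ at every $\lambda$, so Corollary 6.2(i) applies.

The three sets have no common point: such a point would lie in every $F_\lambda$, whereas $G_m(0)=1$ and $G_m(1)=0$ give $f_0\ne f_1$. The parallel spaces are not regular either. Indeed, $L=\{0\}$, while the unit vector $(0,1)$ of block $m$ belongs to $L_1\cap L_3$ and lies within distance $(2\Gamma_0)^{-m}$ of $L_2$.
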